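# Cognitive Interference Channels with Confidential Messages and an Unknown Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cognitive interference channel with confidential messages is considered when the transmitters share a message but not a clock. The primary codeword is shifted by one of $K$ consecutive delays, which is fixed over the block and known only to the receivers. It is shown that knowledge of the primary codeword can retain a value that does not decay with $K$. For a class of discrete memoryless channels in which the primary letter decides which receiver is stronger, subject to three degradedness conditions, the capacity-equivocation region is found in single-letter form in the limit of large $K$. The formula treats the two receivers as if they saw independent copies of the primary letter. In one example, at a fixed rate pair, the largest equivocation rate is $1/2$ with a common clock, $1/4$ for every $K\ge2$, and $0$ without cognition. Inner bounds that do not depend on $K$ are given for all discrete memoryless channels, and the limiting region of the Gaussian channel is determined.

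## I. Introduction

A cognitive transmitter that knows the primary message can compute the primary codeword and fit its own signal to it, symbol by symbol. Liang, Somekh-Baruch, Poor, Shamai and Verdú [1] determined what this is worth when the primary receiver is also an eavesdropper. In their model both receivers decode the primary message $W_1$, and the cognitive message $W_2$ is decoded by receiver 2 and concealed from receiver 1. Their capacity-equivocation region, which extends that of Csiszár and Körner [2], allows arbitrary dependence between the two inputs. It therefore presupposes a common clock.

We ask what remains without the clock. Suppose that the primary codeword is shifted by one of $K$ delays, and that neither transmitter knows which. For large $K$, the $K$ candidates for the current primary symbol are just a typical sample from the primary input distribution. The cognitive transmitter can still relay $W_1$, but knowing the codeword seems to be of no further use. One thus expects the region to shrink to that of [1] with independent inputs and time sharing. We show that this is so for the Gaussian channel and for channels with a single receiver, but false in general.

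Our main result is the limiting capacity-equivocation region of what we call *seesaw channels*. In these channels some primary letters make receiver 1 the stronger receiver and the others make it the weaker one, in the ordered way specified in Definition 2. The optimal code splits the cognitive message into parts indexed by sets of delays. Whatever the delay, the symbols that receiver 1 hears well involve only a fixed fraction of the message, while receiver 2 recovers all of it. This reduces both leakage and interference, so the gain is present even without a secrecy constraint.

We also prove a bound for arbitrary discrete memoryless channels. If, with independent inputs, receiver 2 has an advantage on a set of primary letters of probability $\alpha$, then a fraction $\alpha$ of the resulting secrecy rate survives for every $K$.

Later work on confidential cognitive transmission, such as [3], [4], assumes synchronous transmitters. The closest work on asynchronism is by Yemini, Somekh-Baruch and Leshem, who introduced asynchronous cognition for the multiple access channel [5] and for single-user channels with state [6]. These models have one receiver and no secrecy constraint. The basic scheme of [6] devotes a fraction $1/K$ of the block to each delay, and its gain vanishes as $K$ grows. We follow [6] in classifying time instants by their candidate states.

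Gains that survive any finite channel uncertainty are known for the degrees of freedom of multi-antenna compound channels [7], [8], where they come from interference alignment. Our code can be viewed as a form of alignment that needs no algebraic structure in the channel and yields exact regions. Its subset-indexed parts resemble those of coded caching [9], and superposition along a family of subsets goes back to Han [10]. Our converse uses the chain-rule argument behind Shearer's inequality [11].

Section II defines the model, and Section III treats discrete memoryless channels. The Gaussian channel is the subject of Section IV. Section V gives the consequences for communication without secrecy.

## II. Channel Model

The channel has finite alphabets and transition law $p(y,z|x_1,x_2)$, where $Y$ and $Z$ are the outputs at receivers 1 and 2. Let $\mathcal D=\{0,\dots,K-1\}$. Under the delay $d\in\mathcal D$, the outputs at time $i$ are drawn from $p(y,z|S_i,X_{2,i})$, where
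$$S_i=X_{1,i-d}$$
and indices are taken modulo the blocklength $n$. Logarithms are binary.

**Definition 1.** The messages $W_1,W_2$ are independent and uniform, with $\lfloor nR_1\rfloor$ and $\lfloor nR_2\rfloor$ bits. A code consists of a deterministic encoder $W_1\mapsto X_1^n$, a stochastic encoder $(W_1,W_2)\mapsto X_2^n$, a decoder for $W_1$ at receiver 1, and a decoder for $(W_1,W_2)$ at receiver 2. The decoders may depend on $d$, and the encoders may not.

A nonnegative triple $(R_1,R_2,R_e)$ is *achievable* if there is a sequence of codes such that, for every $d\in\mathcal D$, the average error probability tends to zero and
$$\liminf_{n\to\infty}\tfrac1nH(W_2|Y^n)\ge R_e .$$
The closure of the set of achievable triples is denoted by $\mathscr C_K$, and $\mathscr C_\infty=\bigcap_K\mathscr C_K$.

The regions decrease with $K$, and $\mathscr C_1$ is the region of [1]. In $\mathscr C_\infty$ the blocklength tends to infinity before $K$ does. All rates below are understood to be nonnegative.

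For a primary letter $s\in\mathcal X_1$, let $\mathsf Y_s$ and $\mathsf Z_s$ be the channels $p(y|s,\cdot)$ and $p(z|s,\cdot)$, with input $x_2$. We write $\mathsf A\succeq\mathsf B$ if $\mathsf B$ is a stochastically degraded version of $\mathsf A$.

**Definition 2.** The channel is a *seesaw channel* if there are a set $\mathcal E\subseteq\mathcal X_1$ and a finite channel $\mathsf J$ with input $x_2$ such that

- (a) $\mathsf Y_s\succeq\mathsf Z_t$ for all $s\in\mathcal E$ and all $t$;
- (b) $\mathsf Z_t\succeq\mathsf J\succeq\mathsf Y_s$ for all $s\notin\mathcal E$ and all $t$;
- (c) $\mathsf Z_t\succeq\mathsf Z_s$ for all $s\in\mathcal E$ and $t\notin\mathcal E$.

Thus letters in $\mathcal E$ obey the first degradedness condition of [1], and the remaining letters obey the second. Every channel with a binary primary input and $\mathsf Y_0\succeq\mathsf Z_1\succeq\mathsf Z_0\succeq\mathsf Y_1$ is a seesaw channel. One example is $Y=X_1\vee X_2$, $Z=X_1\wedge X_2$. Another is obtained by taking any channel and a degraded version of it, and letting $X_1$ decide which receiver gets which.

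## III. Main Results

We consider finite distributions of the form
$$p(q)\,p(x_1|q)\,p(u,x_2|q)\,p(y,z|x_1,x_2),\tag{1}$$
and write
$$\zeta_{q,s}=I(X_2;Z|U,X_1=s,Q=q),\qquad \eta_{q,s}=I(X_2;Y|U,X_1=s,Q=q).$$
Given a set $\mathcal E\subseteq\mathcal X_1$, we also put
$$\gamma_q=\sum_{s\in\mathcal E}p(s|q),\qquad \zeta_q=\sum_sp(s|q)\zeta_{q,s},$$
$$\zeta_q^-=\sum_{s\notin\mathcal E}p(s|q)\zeta_{q,s},\qquad \eta_q^-=\sum_{s\notin\mathcal E}p(s|q)\eta_{q,s}.$$

We begin with an inner bound that holds for every channel.

**Lemma 1.** *Take any distribution (1), any set $\mathcal E$, and numbers $r_q\ge0$ with*
$$r_q\le\zeta_q,\qquad(1-\gamma_q)r_q\le\zeta_q^-.\tag{2}$$
*Let $r=\mathbb E[r_Q]$ and $\ell=\mathbb E[\gamma_Qr_Q+\eta_Q^-]$. Then $\mathscr C_\infty$ contains every triple with*
$$\begin{aligned}R_1&\le I(X_1,X_2;Y|Q)-\ell, & R_2&\le r,\\ R_1&\le I(X_1,X_2;Z|Q)-r, & R_e&\le\min\{R_2,\ r-\ell\}.\end{aligned}\tag{3}$$

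*Proof.* Fix $K$. Since $\mathscr C_K$ is closed, we may decrease the $r_q$ and the rates slightly. We may therefore assume that every inequality in (2) and (3) with a positive left side is strict, except possibly $R_e\le R_2$. Nothing needs to be shown about a rate that is zero. Below, $\delta>0$ is sufficiently small.

We use two standard facts. The first concerns a candidate codeword that, given the side information, has the law of the true codeword and is independent of the output. Its information density exceeds $\theta$ with probability at most $2^{-\theta}$.

The second is the leftover hash lemma [12]. Suppose that $\Pr[p(M|O)>2^{-k}]\le\epsilon$, and that $g$ is a two-universal hash onto $j$ bits, independent of $(M,O)$. Then $g(M)$ is within total variation $2\epsilon+2^{(j-k)/2}$ of being uniform and independent of $(g,O)$.

*Code.* Divide the block into consecutive segments of lengths $n_q=np(q)+O(1)$, and let $q_i$ label the segment containing $i$. The first $K-1$ positions of each segment are *idle*: transmitter 2 sends a fixed letter there, and the decoders ignore them.

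For each $w_1$, draw $x_1^n(w_1)\sim\prod_ip(x_{1,i}|q_i)$ and, independently, $u^n(w_1)\sim\prod_ip(u_i|q_i)$. The *pattern* of a non-idle position $i$ is
$$F_i=\{d\in\mathcal D:\ x_{1,i-d}(w_1)\in\mathcal E\}.$$
The *class* $(q,F)$ consists of the positions of segment $q$ with pattern $F$. A position of that segment has pattern $F$ with probability
$$\mu_q(F)=\gamma_q^{|F|}(1-\gamma_q)^{K-|F|}.$$

Let the index $M$ consist of parts $M_{q,F}$, $F\subseteq\mathcal D$, of $\lfloor n_q\mu_q(F)r_q\rfloor$ bits each. It has $nr+O(1)$ bits in total. The defining rule of the code is the following.

> A symbol in class $(q,F)$ depends only on the parts $M_{q,F'}$ with $F'\supseteq F$.

For each $w_1$, each non-idle position $i$, and each value of the parts on which that position may depend, draw an independent symbol $x_{2,i}$ from $p(x_2|u_i(w_1),q_i)$.

Finally, draw a uniform permutation $\phi$ of the values of $M$. Transmitter 2 pads $W_2$ with uniform random bits and applies $\phi$ to obtain $M$. Thus $M$ is uniform and independent of $\phi$, of $W_1$ and of the codebook.

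Fix the delay $d$. Averaged over the codebook, the tuples $(S_i,U_i,X_{2,i},Y_i,Z_i)$ at non-idle positions are independent, with law (1) given $Q=q_i$. Call $M_{q,F}$ *exposed* if $d\in F$. The exposed parts have
$$N_e=n\,\mathbb E[\gamma_Qr_Q]+O(1)$$
bits. If $S_i\in\mathcal E$, then $d\in F_i$, so $X_{2,i}$ depends only on exposed parts.

*Decoding $W_1$.* Let $\tilde X=X_2$ if $X_1\in\mathcal E$, and let $\tilde X$ be blank otherwise. The sequence $(S_i,U_i,\tilde X_i)_i$ is determined by $w_1$ and the exposed parts. Receiver 1 looks for the unique $w_1$ for which some such sequence has information density with $Y^n$ above $nR_1+N_e+n\delta$.

Sequences belonging to a wrong $w_1$ are independent of $Y^n$, so one of them passes with probability at most $2^{-n\delta}$. The true sequence passes with probability tending to one, by (3) and the identity
$$I(X_1,U,\tilde X;Y|Q)=I(X_1,X_2;Y|Q)-\mathbb E[\eta_Q^-].$$
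Receiver 2 does the same with all parts and with $X_2$ in place of $\tilde X$. It succeeds because $R_1+r<I(X_1,X_2;Z|Q)$.

*Decoding $M$.* Receiver 2 now knows $S^n$, $U^n$ and the classes. In each segment with $r_q>0$, it goes through the sets $F\not\ni d$ in order of decreasing size. At step $F$ it decodes $(M_{q,F},M_{q,F^+})$, where $F^+=F\cup\{d\}$, from the classes $(q,F)$ and $(q,F^+)$. Every other part that enters these classes has been decoded at an earlier step.

Put $\nu=\mu_q(F)+\mu_q(F^+)$, so that $\mu_q(F)=(1-\gamma_q)\nu$. If $\nu=0$, there is nothing to decode. Otherwise, consider sums of the terms
$$\log\frac{p(Z_i|S_i,x_{2,i})}{p(Z_i|S_i,U_i,q)}.$$
For the true pair, the sum over both classes is $n_q\nu\zeta_q+o(n)$ in probability, and the sum over class $(q,F)$ is $n_q\nu\zeta_q^-+o(n)$. This is the law of large numbers for $K$-dependent variables.

The decoder accepts a pair if the first sum exceeds $n_q\nu r_q+n\delta$ and, when $\gamma_q<1$, the second exceeds $n_q\nu(1-\gamma_q)r_q+n\delta$. By (2), the true pair is accepted with probability tending to one. There are two kinds of wrong pair.

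- At most $2^{n_q\nu r_q}$ pairs have a wrong $M_{q,F^+}$. Their symbols in both classes were drawn independently of the true ones.
- At most $2^{n_q\nu(1-\gamma_q)r_q}$ pairs have only $M_{q,F}$ wrong, and there are none if $\gamma_q=1$. Their symbols in class $(q,F)$ were drawn independently of the true ones.

Hence a wrong pair is accepted with probability at most $2\cdot2^{-n\delta}$. The number of steps does not depend on $n$, so $M$, and with it $W_2$, is decoded reliably.

*Equivocation.* Condition on $W_1$ and the codebook, but not on $\phi$. Let $\mathcal G$ be the set of positions that are idle or have $S_i\in\mathcal E$. Define the distribution
$$\Lambda(y^n)=p(y_{\mathcal G})\prod_{i\notin\mathcal G}p(y_i|S_i,U_i,q_i).$$
Since $Y_{\mathcal G}$ depends on $M$ only through the exposed parts, $p(y_{\mathcal G}|m)\le2^{N_e}p(y_{\mathcal G})$. Also, $p(Y^n)\ge2^{-n\delta}\Lambda(Y^n)$ except with probability at most $2^{-n\delta}$. Therefore, with probability tending to one over the ensemble,
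$$\log\frac{p(Y^n|M)}{p(Y^n)}\le n\delta+N_e+\sum_{i\notin\mathcal G}\log\frac{p(Y_i|S_i,X_{2,i})}{p(Y_i|S_i,U_i,q_i)}\le n(\ell+2\delta).$$
On this event $p(M|Y^n)\le2^{-n(r-\ell-3\delta)}$.

The first $\lfloor nR_e\rfloor$ bits of $\phi^{-1}(M)$ form a two-universal hash of $M$, and they are bits of $W_2$. Since $R_e<r-\ell$, the leftover hash lemma makes them nearly uniform given $Y^n$ and the code. Their expected conditional entropy is therefore $nR_e-o(n)$.

The sum over the $K$ delays of the error probability and of the normalized entropy deficit of these bits is nonnegative, and its expectation tends to zero. Hence one sequence of codes works for all delays. ∎

For seesaw channels this code is optimal as $K\to\infty$.

**Theorem 1.** *For a seesaw channel, $\mathscr C_\infty$ is the union, over distributions (1) with $|\mathcal Q|\le4$ and $|\mathcal U|\le|\mathcal X_2|+1$, of the triples satisfying*
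$$\begin{aligned}
R_1&\le I(X_1,X_2;Y|Q)-L,\\
R_1&\le I(U,X_1;Z|Q),\\
R_2&\le I(X_2;Z|U,X_1,Q),\\
R_e&\le\min\{R_2,\ I(X_2;Z|U,X_1,Q)-L\},
\end{aligned}\tag{4}$$
*where*
$$L=\sum_{q,s,s'}p(q)\,p(s|q)\,p(s'|q)\,\min\{\zeta_{q,s},\eta_{q,s'}\}.$$

*Proof.* By (a) and (b), the minimum in $L$ equals $\zeta_{q,s}$ if $s'\in\mathcal E$ and $\eta_{q,s'}$ otherwise. Thus
$$L=\mathbb E[\gamma_Q\zeta_Q+\eta_Q^-].\tag{5}$$
By (c),
$$\zeta_q^--(1-\gamma_q)\zeta_q=\sum_{s\in\mathcal E,\ t\notin\mathcal E}p(s|q)p(t|q)(\zeta_{q,t}-\zeta_{q,s})\ge0 .$$
Lemma 1 with $r_q=\zeta_q$ now gives achievability.

The cardinality bounds follow from the support lemma [13, App. C]. First preserve $p(x_2|q)$, $\zeta_q$ and $\eta_q^-$ for each $q$, and then preserve the four information expressions in (4). In particular, the union of the sets (4) over all finite alphabets is compact.

For the converse, take a sequence of codes achieving $(R_1,R_2,R_e)$ with $K$ delays, and let $n$ be large. We write $\epsilon_K$ for quantities that depend only on $K$ and the alphabets and tend to zero as $K\to\infty$. Let the delay $D$ be uniform on $\mathcal D$ and independent of the messages and inputs.

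*Step 1: the inputs are nearly independent at each instant.* This step holds for every channel. Given $(W_1,X_2^n)$, the letter $S_i$ has distribution
$$\pi_i(s)=\tfrac1K\,\big|\{d\in\mathcal D:\ x_{1,i-d}(W_1)=s\}\big| .$$
Cut the block into intervals of length $m=\lceil\sqrt K\rceil$. Let $\hat\pi_i$ be the value of $\pi$ at the start of the interval containing $i$. Then $\pi_i$ and $\hat\pi_i$ are within $m/K$ in total variation. The sequence $\Theta=(\hat\pi_i)_i$ is a function of $W_1$, and
$$H(\Theta)\le\lceil n/m\rceil\,|\mathcal X_1|\log(K+1)\le n\epsilon_K .$$

Let $T$ be a uniform time index, $Q=(T,\Theta)$ and $X_2=X_{2,T}$. Draw $X_1$ from $\hat\pi_T$, independently of everything else given $Q$, and pass $(X_1,X_2)$ through the channel to obtain $(Y,Z)$. Given $Q$, the laws of $(S_T,X_{2,T})$ and $(X_1,X_2)$ are within $m/K$ of each other. By uniform continuity of entropy,
$$\begin{aligned}I(W_1,X_2^n;Y^n|D)&\le H(\Theta)+\sum_i\big[H(Y_i|\Theta)-H(Y_i|S_i,X_{2,i})\big]\\&\le nI(X_1,X_2;Y|Q)+n\epsilon_K.\end{aligned}\tag{6}$$
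The same bound holds with $Z$ in place of $Y$.

*Step 2: the receivers are given different delays.* Each requirement on the code concerns a single receiver. We may therefore give receiver 2 the delay $d$ and receiver 1 the delay $d'$. In this step we condition on $W_1=w$ and write $X_i$ for $X_{2,i}$. Put
$$s_i=x_{1,i-d}(w),\qquad s_i'=x_{1,i-d'}(w),\qquad\mathcal G=\{i:\ s_i'\in\mathcal E\}.$$

Fix degrading maps for (a) and (b). Using them, generate the outputs $Y_i,Z_i,J_i$ of $\mathsf Y_{s_i'},\mathsf Z_{s_i},\mathsf J$, independently over $i$ given $X^n$, as Markov chains
$$X_i\to Y_i\to Z_i\to J_i\quad(i\in\mathcal G),\qquad X_i\to Z_i\to J_i\to Y_i\quad(i\notin\mathcal G).$$
The law of $(X^n,J^n)$ depends on neither delay, and the law of $(X^n,Z^n,J^n)$ does not depend on $d'$.

Let $A_i=J_i$ for $i\in\mathcal G$ and $A_i=Y_i$ otherwise. Then $\hat Y=(A^n,Z_{\mathcal G})$ is a degraded version of $Y^n$ and also of $Z^n$. We bound from below the information that it carries.

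Let $j_i$, $\zeta_i(s)$ and $\eta_i(s)$ be the mutual informations, given $J^{i-1}$, between $X_i$ and its output through $\mathsf J$, $\mathsf Z_s$ and $\mathsf Y_s$, respectively. Define
$$c_i=j_i+H(Z_i|J^n,Z^{i-1})-H(Z_i|X_i,J_i).$$
This number does not depend on $d'$. The chain rule gives
$$I(X^n;Z^n)=I(X^n;J^n)+I(X^n;Z^n|J^n)=\sum_ic_i.\tag{7}$$
Since conditioning reduces entropy,
$$0\le c_i\le j_i+I(X_i;Z_i|J^i)=\zeta_i(s_i).\tag{8}$$

The sequence $A^n$ is generated from $J^n$, letter by letter, with independent noise. Hence
$$I(X^n;A^n)\ge\sum_i\big[H(A_i|J^{i-1})-H(A_i|X_i)\big]=\sum_{i\in\mathcal G}j_i+\sum_{i\notin\mathcal G}\eta_i(s_i')$$
and
$$I(X^n;Z_{\mathcal G}|A^n)\ge\sum_{i\in\mathcal G}\big[H(Z_i|J^n,Z^{i-1})-H(Z_i|X_i,J_i)\big]=\sum_{i\in\mathcal G}(c_i-j_i).$$
Adding these, we obtain
$$I(X^n;\hat Y)\ge\sum_{i\in\mathcal G}c_i+\sum_{i\notin\mathcal G}\eta_i(s_i').\tag{9}$$

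*Step 3: averaging.* Let the two delays $D,D'$ be independent and uniform, and put
$$\rho=\tfrac1nI(X_2^n;Z^n|W_1,D),\qquad\lambda=\tfrac1nI(X_2^n;\hat Y|W_1,D,D').$$
Since $c_i$ does not depend on $d'$, the average over $d'$ of the right side of (9) is
$$\sum_i\Big[\pi_i(\mathcal E)\,c_i+\sum_{s\notin\mathcal E}\pi_i(s)\,\eta_i(s)\Big].$$

Set $U=(W_1,J^{T-1})$, which gives a distribution of the form (1). Then $\zeta_{q,s}=\mathbb E[\zeta_T(s)|Q=q]$, and likewise for $\eta$. Let $\rho_q=\mathbb E[c_T|Q=q]$, where the average is over $W_1$ and $D$.

All of $c_i,\zeta_i(s),\eta_i(s)$ lie in $[0,\log|\mathcal X_2|]$, so replacing $\pi_i$ by $\hat\pi_i$ costs at most $\epsilon_K$ per letter. Thus (7)–(9) yield
$$\rho=\mathbb E[\rho_Q],\qquad0\le\rho_q\le\zeta_q+\epsilon_K,\qquad\lambda\ge\mathbb E[\gamma_Q\rho_Q+\eta_Q^-]-\epsilon_K.$$

For each $q$ with $\rho_q<\zeta_q$, enlarge $U$ by revealing $X_2$ with probability $1-\rho_q/\zeta_q$, according to an independent coin. This multiplies all $\zeta_{q,s}$ and $\eta_{q,s}$ by $\rho_q/\zeta_q$, and it leaves the law of $(Q,X_1,X_2)$ unchanged. For the new $U$, by (5),
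$$|\rho-I(X_2;Z|U,X_1,Q)|\le\epsilon_K,\qquad\lambda\ge L-\epsilon_K.\tag{10}$$

*Step 4: the rates.* Fano's inequality and (6) give, up to terms that vanish as $n\to\infty$,
$$R_1\le I(X_1,X_2;Y|Q)-\lambda+\epsilon_K,\qquad R_1\le I(X_1,X_2;Z|Q)-\rho+\epsilon_K,\qquad R_2\le\rho.$$
The first bound uses the fact that $\hat Y$ is degraded from $Y^n$. Moreover, for each pair of delays, Fano's inequality at the two receivers gives
$$H(W_2|Y^n)\le H(W_2|\hat Y,W_1)+o(n)\le I(X_2^n;Z^n|\hat Y,W_1)+o(n).$$
Since $\hat Y$ is degraded from $Z^n$, averaging yields $R_e\le\rho-\lambda+o(1)$. Clearly $R_e\le R_2$.

By (10), the triple satisfies (4) with slack $\epsilon_K$. The right sides of (4) are nonnegative, because $L$ is at most both $I(X_2;Y|U,X_1,Q)$ and $I(X_2;Z|U,X_1,Q)$. Replacing each rate $R$ by $(R-\epsilon_K)^+$ therefore gives a point of the claimed region. That region is closed, so it contains $\mathscr C_\infty$. ∎

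Setting $R_e=R_2$ gives the secrecy capacity region.

**Corollary 1.** *For a seesaw channel, $(R_1,R_2,R_2)\in\mathscr C_\infty$ if and only if, for some distribution (1), $R_1$ satisfies the first two bounds in (4) and*
$$R_2\le\mathbb E\big[(\zeta_{Q,S}-\eta_{Q,S'})^+\big],$$
*where $S$ and $S'$ are conditionally independent copies of $X_1$ given $Q$.*

**Remark 1.** A wiretap code that ignores the primary codeword achieves $\mathbb E[\zeta_{Q,S}-\eta_{Q,S'}]$ with the same distribution. Knowing the codeword up to a delay moves the positive part inside the expectation. The two independent copies appear although both receivers are in fact subject to the same primary letter.

In the next example the whole price of asynchronism is paid at $K=2$.

**Proposition 1.** *Let $X_1\in\{0,1,2\}$ and $X_2\in\{0,1\}$. Both receivers observe $X_1$. The bit $X_2$ is observed only by receiver 2 if $X_1=0$, and only by receiver 1 otherwise. At $(R_1,R_2)=(3/2,1/2)$, the largest equivocation rate is*

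- *$1/2$ for $K=1$;*
- *$1/4$ for every $K\ge2$;*
- *$0$ if transmitter 2 does not know $W_1$, even for $K=1$.*

*Proof.* Take $X_1\sim(\frac12,\frac14,\frac14)$. For $K=1$, transmitter 2 sends $W_2$ in the positions where $X_1=0$, and nothing leaks. The channel is a seesaw channel with $\mathcal E=\{1,2\}$. With $X_2$ uniform and $U,Q$ constant we have $L=1/4$, so Theorem 1 gives $R_e=1/4$ for every $K$.

For the upper bounds, take reliable codes with $R_1+R_2>2-\epsilon$. Let $Z^n$ be the output under delay $0$, and let $\mathcal B=\{i:X_{1,i}=0\}$. Each $Z_i$ takes four values, two of which correspond to $X_{1,i}=0$, and $H(Z^n)\ge n(2-\epsilon)$ for large $n$.

The cyclic pairs cover each index twice, so Shearer's inequality gives $\sum_iH(Z_{i-1},Z_i)\ge2H(Z^n)$. By Pinsker's inequality, the average law of these pairs is within $O(\sqrt\epsilon)$ of uniform. Under delay $1$, receiver 1 learns $X_1^n$ and all bits $X_{2,i}$ with $i\notin\mathcal B+1$. For its output $Y^n$ we therefore have
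$$\begin{aligned}H(W_2|Y^n)&\le H(W_2|Z^n)+H(Z^n|Y^n)\\&\le o(n)+\mathbb E|\mathcal B\cap(\mathcal B+1)|\le n\big(\tfrac14+O(\sqrt\epsilon)\big).\end{aligned}$$

Now let $K=1$ and let $(W_2,X_2^n)$ be independent of $W_1$. For a set of positions $\mathcal A$, put $f(\mathcal A)=H(W_2|X_{2,\mathcal A})$. Adding one position changes $f$ by at most $1$. Reliability gives $\mathbb Ef(\mathcal B)=o(n)$, and the equivocation is $\mathbb Ef(\mathcal B^c)$.

We have $H(\mathcal B)\ge H(Z^n)-n\ge n(1-\epsilon)$. By Marton's inequality [14], such a set can be coupled to a uniformly random set with expected symmetric difference at most $n\sqrt\epsilon$. A uniformly random set has the same law as its complement. Hence $\mathbb Ef(\mathcal B^c)\le o(n)+2n\sqrt\epsilon$. Letting $\epsilon\to0$ completes both bounds. ∎

**Remark 2.** In this example the code can be made explicit. Each class has about $n2^{-K}$ positions, and each part $M_F$ has half as many bits. Class $F$ carries
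$$\Big(M_F,\ \bigoplus_{k\notin F}M_{F\cup\{k\}}\Big).$$
Under delay $d$, receiver 1 hears the classes $F\ni d$, which involve only half of the parts. Receiver 2 hears the other classes. Working downward in $|F|$, it recovers $M_F$ and $M_{F\cup\{d\}}$ from each of them.

With additional randomization, the construction gives a secrecy guarantee that requires no ordering of the channels.

**Theorem 2.** *Take any discrete memoryless channel, any distribution $p(x_1)p(v,x_2)$, and any set $\mathcal A\subseteq\mathcal X_1$. Let $\alpha=\Pr[X_1\in\mathcal A]$, and suppose that*
$$\Delta=\sum_{s\in\mathcal A}p(s)\big[I(V;Z|X_1=s)-I(V;Y|X_1=s)\big]>0.$$
*If $R_1\le\min\{I(X_1;Y),I(X_1;Z)\}$ and $R_2\le\alpha\Delta$, then $(R_1,R_2,R_2)\in\mathscr C_\infty$.*

Here $\Delta$ is the secrecy rate that a synchronous transmitter obtains by placing a wiretap code on the positions where $X_1\in\mathcal A$. The rate $\alpha\Delta$ is unaffected by how well receiver 1 hears the other positions.

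*Proof.* Absorb $p(x_2|v)$ into the channel, so that $V=X_2$. By closure, take the positive rates strictly below their bounds. Use the code of Lemma 1 with $\mathcal E=\mathcal A^c$, constant $U$ and $Q$, and $R_2/\alpha<r<\Delta=\zeta^--\eta^-$. Choose $\tau$ with
$$\eta^-/\alpha<\tau<(\zeta^--r)/\alpha .$$
Give each class $F$ its own uniform random index $B_F$ of $\lceil n\mu(F)\tau\rceil$ bits. The symbols of that class are now drawn independently for each value of $B_F$ and of the parts $M_{F'}$, $F'\supseteq F$.

Both receivers decode $W_1$ by testing the primary codeword alone. Receiver 2 then goes through the sets $F\not\ni d$ as before, but decodes $(M_F,M_{F^+},B_F)$ from class $F$ only. These indices have $n\mu(F)(r/\alpha+\tau)+O(1)$ bits. The true information density on the class is $n\mu(F)\zeta^-/\alpha+o(n)$, which is larger, so threshold decoding succeeds.

For secrecy we use the soft-covering lemma [15]. It states that a uniformly chosen word of an i.i.d. codebook, of rate above the mutual information of a memoryless channel, induces an output law whose expected total variation from the i.i.d. output law tends to zero.

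Condition on $W_1$, $M$ and the set $\{i:X_{1,i}\in\mathcal A\}$. On a class $F\not\ni d$, the letters $S_i$ are i.i.d. and independent of the cognitive codebook. The channel from $X_{2,i}$ to $(S_i,Y_i)$ is therefore memoryless, with mutual information $\eta^-/\alpha<\tau$. The indices $B_F$ are independent. We may thus replace the outputs on all these classes by independent samples from $p(y|S_i)$, at a cost of $o(1)$ in total variation.

After this replacement, $Y^n$ depends on $M$ only through the exposed parts. The other parts have $n\alpha r+O(1)$ bits. Hence, given $W_1$ and the codebook, $p(M|Y^n)\le2^{-n\alpha r+O(1)}$. Since $R_2<\alpha r$, the hashing and code selection arguments of Lemma 1 finish the proof. ∎

## IV. Gaussian Cognitive Interference Channel with an Unknown Delay

Consider the Gaussian channel of [1] with a delayed primary signal,
$$Y_i=X_{1,i-d}+aX_{2,i}+N_{1,i},\qquad Z_i=bX_{1,i-d}+X_{2,i}+N_{2,i}.$$
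The noises are independent and standard normal, and the codewords have powers at most $P_1$ and $P_2$. Let $C(x)=\frac12\log(1+x)$ and $\kappa=\min\{a^2,1\}$.

**Theorem 3.** *For the Gaussian channel, $\mathscr C_\infty$ is the union over $0\le t\le P_2$ of the triples satisfying*
$$\begin{aligned}R_1&\le C(P_1+a^2P_2)-C(\kappa t), & R_2&\le C(t),\\ R_1&\le C(b^2P_1+P_2)-C(t), & R_e&\le\min\{R_2,\ C(t)-C(\kappa t)\}.\end{aligned}$$
*For finite $K$, adding $C(K^{-1/2})$ to both bounds on $R_1$ gives an outer bound on $\mathscr C_K$.*

This is the region of [1, Th. 2] with $\rho=0$ if $|a|\ge1$, and that of [1, Th. 3] with $\beta=0$ if $|a|<1$. Here the primary letter has no influence on which receiver is stronger, and only coherent combining is lost.

*Proof.* The proof of Lemma 1 applies to Gaussian densities. To meet the power constraints, reduce the variances slightly and replace any codeword of excessive power by zero. This changes the joint law by $o(1)$ in total variation.

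Take independent Gaussian inputs and $r=C(t)$. If $|a|\ge1$, let $\mathcal E=\mathbb R$ and let $U$ be constant. If $|a|<1$, let $\mathcal E=\emptyset$ and $X_2=U+X_2'$, with independent Gaussian terms of variances $P_2-t$ and $t$. In both cases $\ell=C(\kappa t)$, which proves achievability.

For the converse, let $D$ be uniform and $n\ge K$. Let $\sigma_{1,k}$ and $\sigma_{2,k}$ be the second moments of the $k$th coefficients of the two inputs under the unitary discrete Fourier transform. Put $\psi_k=|\mathbb E\,e^{-2\pi\mathrm{i}kD/n}|$. The second moment of the $k$th coefficient of $Y^n$ is at most
$$1+\sigma_{1,k}+a^2\sigma_{2,k}+2|a|\psi_k\sqrt{\sigma_{1,k}\sigma_{2,k}}\le(1+\psi_k)(1+\sigma_{1,k}+a^2\sigma_{2,k}).$$
Parseval's identity gives $\frac1n\sum_k\psi_k^2=1/K$. By the Gaussian maximum entropy bound and the inequalities of Hadamard and Jensen,
$$\tfrac1nI(W_1,X_2^n;Y^n|D)\le C(P_1+a^2P_2)+C(K^{-1/2}).$$
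The same holds for $Z^n$ with $b^2P_1+P_2$.

Given $W_1$ and the delay, both receivers can subtract the primary signal. Define $t\in[0,P_2]$ by $I(X_2^n;Z^n|W_1,D)=nC(t)$. Let $\hat Y$ be the weaker of the two residual outputs, coupled as a degraded version of the other.

If $|a|\ge1$, then $I(X_2^n;\hat Y|W_1)=nC(t)$. If $|a|<1$, then $\hat Y$ is $a(X_2^n+N_2^n)$ plus independent noise of variance $1-a^2$. The conditional entropy power inequality then gives $I(X_2^n;\hat Y|W_1)\ge nC(a^2t)$. Step 4 of the proof of Theorem 1, with $\rho=C(t)$ and $\lambda\ge C(\kappa t)$, now gives the outer bound. ∎

## V. Implication to Channels without Secrecy Constraints

Setting $R_e=0$ in Theorem 1 gives a capacity theorem.

**Corollary 2.** *As $K\to\infty$, the capacity region of a seesaw channel without a secrecy constraint decreases to the set of pairs that satisfy the first three bounds in (4) for some distribution (1).*

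This set can be strictly larger than the synchronous region of [1, Th. 4] restricted to independent inputs with time sharing. The latter is the union over (1) of the pairs satisfying
$$\begin{aligned}R_1&\le I(U,X_1;Y|Q),\qquad R_2\le I(X_2;Z|X_1,Q),\\R_1+R_2&\le\min\{I(U,X_1;Y|Q),I(U,X_1;Z|Q)\}+I(X_2;Z|U,X_1,Q).\end{aligned}\tag{11}$$

To see this, delete the letter $2$ from the channel of Proposition 1. Take $\Pr[X_1=0]=2/3$, $X_2$ uniform and $H(X_2|U)=3/4$. Then $L=1/6$, and Corollary 2 gives the pair $(\log3-\frac12,\frac12)$.

In (11), the sum rate $\log3$ forces the ternary output $Z$ to be uniform for every $q$. This fixes the same two input distributions. With $\theta=H(X_2|U,Q)$, the sum-rate bound involving $Y$ is $\log3-(1-\theta)/3$, so $\theta=1$. Then $R_1\le H(X_1)=\log3-\frac23$, and the pair above lies outside (11).

No such gain occurs if receiver 1 is the stronger receiver for every primary letter. In particular, none occurs for $Y=Z$, which is the multiple access setting of [5].

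**Corollary 3.** *If $\mathsf Y_s\succeq\mathsf Z_s$ for every $s$, then $\mathscr C_\infty$ is the union over $p(q)p(x_1|q)p(x_2|q)$ of the triples $(R_1,R_2,0)$ with*
$$R_2\le I(X_2;Z|X_1,Q),\qquad R_1+R_2\le\min\{I(X_1,X_2;Y|Q),\,I(X_1,X_2;Z|Q)\}.$$

*Proof.* For achievability, apply Lemma 1 with $\mathcal E=\mathcal X_1$, $U$ constant and $r=R_2$.

For the converse, receiver 1 can decode $W_1$, simulate $Z^n$, and then decode $W_2$. Hence $R_e=0$, and (6) gives both sum-rate bounds up to $\epsilon_K$. As in Step 1,
$$nR_2-o(n)\le\sum_i\big[H(Z_i|S_i,\Theta)-H(Z_i|S_i,X_{2,i})\big]\le nI(X_2;Z|X_1,Q)+n\epsilon_K.$$
The region is compact by the support lemma, so we may let $K\to\infty$. ∎

## VI. Conclusions

A cognitive transmitter can exploit the primary codeword without knowing its timing, and the benefit need not fade as a bounded delay uncertainty grows. We have determined the limiting capacity-equivocation region for seesaw channels, for channels in which receiver 1 is stronger at every primary letter, and for the Gaussian channel. In the last two cases independent inputs with conventional coding are optimal. In the first case the optimal code superposes message parts indexed by sets of delays, and it can be strictly better, with or without secrecy.

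The limiting region of a general discrete memoryless channel remains open. So does the case in which $K$ grows with the blocklength, since the codes given here need a blocklength exponential in $K$.

## References

[1] Y. Liang, A. Somekh-Baruch, H. V. Poor, S. Shamai (Shitz), and S. Verdú, "Cognitive interference channels with confidential messages," arXiv:0710.2018, 2007.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] S. Watanabe and Y. Oohama, "Cognitive interference channels with confidential messages under randomness constraint," arXiv:1204.5663, 2012.

[4] R. K. Farsani and R. Ebrahimpour, "Capacity theorems for the cognitive radio channel with confidential messages," arXiv:1207.5040, 2012.

[5] M. Yemini, A. Somekh-Baruch, and A. Leshem, "On the multiple access channel with asynchronous cognition," arXiv:1503.08413, 2015.

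[6] M. Yemini, A. Somekh-Baruch, and A. Leshem, "Asynchronous transmission over single-user state-dependent channels," arXiv:1402.1617, 2014.

[7] A. Khisti, "Interference alignment for the multiantenna compound wiretap channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] T. Gou, S. A. Jafar, and C. Wang, "On the degrees of freedom of finite state compound wireless networks," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[9] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, 2015.

[10] T. S. Han, "The capacity region of general multiple-access channel with certain correlated sources," *Inf. Control*, vol. 40, 1979.

[11] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[12] R. Renner and S. Wolf, "Simple and tight bounds for information reconciliation and privacy amplification," in *Proc. ASIACRYPT*, 2005.

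[13] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[14] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[15] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.
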